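# Sharp Stability Rates for ECOC Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Wang and Fu bounded the pointwise hypothesis stability of error correcting output codes (ECOC) of support vector machines by the cost parameter $C$ times the average number of support vectors. On noisy data with fixed $C$, this bound does not tend to zero as the sample grows. We prove a bound in terms of the kernel spectrum which tends to zero for every fixed $C$, every distribution and every binary or ternary code. For a kernel of rank $d$ and $m$ examples, its leading term is $(Cd/m)^{1/3}$ per machine. There is no logarithmic factor, noise condition or clipping. In the range where the machines are stable, we give a matching lower bound for every spectrum. The match is up to absolute constants for codes of constant relative distance and for one-versus-one.

**Keywords:** Error correcting output codes (ECOC) · Kernel machines · Pointwise hypothesis stability · Kernel spectrum

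## 1 Introduction

A multiclass problem is commonly solved by training several binary classifiers and combining their outputs. Dietterich and Bakiri [1] described such decompositions by binary coding matrices. Allwein et al. [2] added a zero symbol, so that one-versus-one is included. One way to study the generalization of the ensemble is to measure how much its loss at a training point changes when that point is deleted. This is the pointwise hypothesis stability of Bousquet and Elisseeff [3].

For a support vector machine (SVM) with cost $C$ and kernel bounded by $\kappa$, Bousquet and Elisseeff [3] bounded the change by a multiple of $C\kappa$. Zhang [4] and Passerini et al. [5] gave leave-one-out inequalities in which $C$ is replaced by the coefficient of the deleted point. Xue, Wang and Fu [6] deduced that an ECOC with a binary matrix has stability at most

$$\frac{2\kappa C}{m}\sum_{s=1}^{l}\#\{\text{support vectors of machine } s\}.\tag{1}$$

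They left ternary matrices open. On noisy data, however, a fixed fraction of the points are support vectors [7], so (1) vanishes only if $C\to0$.

Other works obtain decaying bounds in different settings. Gonen and Shalev-Shwartz [8] proved stability of order $d/m$ for exp-concave losses, a class which excludes the hinge loss. Blanchard et al. [9] and Steinwart et al. [10] bounded the excess risk of SVMs using noise conditions or clipped outputs. Raginsky and Recht [11] and Hanneke and Kontorovich [12] studied leave-one-out and high probability bounds for the hard margin SVM. To our knowledge, no earlier result determines the stability of the real-valued soft margin outputs.

In this paper we determine it. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the kernel, the stability of one machine is governed by

$$\Psi(n)=\inf_{d\in\{0,1,2,\dots\}}\Big\{\Big(\frac{C\kappa d}{n}\Big)^{1/3}+\frac{C\kappa d}{n}+C\sum_{j>d}\mu_j\Big\},\tag{2}$$

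where $n$ is the number of examples it sees. The choice $d=0$ gives the classical order $C\kappa$, whereas $\Psi(n)\to0$ for every fixed $C$. Theorem 1 is the upper bound and Theorem 2 is the lower bound.

Section 2 fixes the notation. Section 3 proves the two theorems. Section 4 discusses model selection and code design, and Sect. 5 concludes.

## 2 ECOC Kernel Machines

### 2.1 ECOC

Let $M\in\{-1,0,1\}^{k\times l}$ be a nonzero coding matrix for $k\ge2$ classes. Machine $s$ gives class $p$ the label $M_{ps}$, and ignores that class if $M_{ps}=0$. Put

$$r=\max_p\sum_s|M_{ps}|,\qquad \omega^s_{pq}=M_{ps}(M_{ps}-M_{qs})\in\{0,1,2\},\qquad \omega(M)=\max_p\min_{q\ne p}\sum_s\omega^s_{pq}.$$

For a binary code, $r=l$ and $\omega(M)$ is at least twice the minimum Hamming distance. For one-versus-one, $r=k-1$ and $l=k(k-1)/2$.

### 2.2 Kernel Machines

The examples $z_i=(x_i,y_i)$, $1\le i\le m$, are independent copies of $z=(x,y)$. Let $K$ be a measurable kernel with $K(x,x)\le\kappa$, separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Write $t_\pm=\max\{\pm t,0\}$. Machine $s$ is

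$$f_s=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|^2+C\sum_{i=1}^m|M_{y_is}|\,\big(1-M_{y_is}f(x_i)\big)_+ .\tag{3}$$

This is the SVM of [6], where $C=1/(2m\lambda)$. The numbers $\mu_j$ in (2) are the eigenvalues of $\mathbb E\,\Phi(x)\otimes\Phi(x)$, padded with zeros, so $\sum_j\mu_j\le\kappa$. The difficulty of column $s$ is measured by

$$\rho_s=\min_{f\in\mathcal H}\Big\{\mathbb E\,|M_{ys}|\big(1-M_{ys}f(x)\big)_++\frac{\|f\|^2}{2Cm}\Big\},\qquad \rho=\sum_s\rho_s .$$

Taking $f=0$ shows that $\rho_s\le1$ and $\rho\le r$. The letters $c,c'$ denote positive absolute constants which may change from line to line.

## 3 Pointwise Hypothesis Stability of ECOC Kernel Machines

### 3.1 Pointwise Hypothesis Stability

Let $f=(f_1,\dots,f_l)$ be trained on $S=(z_1,\dots,z_m)$. Let $f^{\setminus i}$ be trained without $z_i$, with the same $C$.

**Definition 1** ([3])**.** The pointwise hypothesis stability with respect to a loss $\ell$ is

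$$\delta=\mathbb E_S\big|\ell(f,z_i)-\ell(f^{\setminus i},z_i)\big| .$$

By symmetry, $\delta$ does not depend on $i$. It is the expectation of the sample average which is bounded by (1) in [6].

### 3.2 Multiclass Loss Function

As in [5, 6], we use linear decoding. The multiclass margin and the loss are

$$g(x,y)=\min_{q\ne y}\sum_s(M_{ys}-M_{qs})f_s(x),\qquad \ell(f,z)=-g(x,y).$$

It is convenient to rescale each machine. For a fixed column $s$, put

$$b=\frac{|M_{ys}|}{C\kappa},\qquad u=\frac{M_{ys}\Phi(x)}{\sqrt\kappa},\qquad X_w(z)=b-\langle w,u\rangle,\qquad h_w=(X_w)_+ .$$

Then $\|u\|\le1$. We use the unnormalized measures $\hat P\varphi=\sum_i\varphi(z_i)$ and $P\varphi=m\,\mathbb E\varphi(z)$, and define

$$\hat F(w)=\tfrac12\|w\|^2+\hat Ph_w,\qquad F(w)=\tfrac12\|w\|^2+Ph_w,\qquad F^*=\min F .$$

Under the substitution $f=C\sqrt\kappa\,w$, the objective (3) equals $C^2\kappa\hat F(w)$, and $F^*=m\rho_s/(C\kappa)$.

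Let $\hat w$ minimize $\hat F$, let $w^{\setminus i}$ be the minimizer without $z_i$, and set

$$v_i=\hat w-w^{\setminus i},\qquad \Delta_i=\langle v_i,u_i\rangle .$$

Restoring the column index, we have $f_s(x_i)-f_s^{\setminus i}(x_i)=C\kappa M_{y_is}\Delta_i^s$. This also holds when $M_{y_is}=0$, since the deletion then leaves (3) unchanged. Comparing the minima which define $g$ and $g^{\setminus i}$ gives

$$C\kappa\min_{q\ne y_i}\sum_s\omega^s_{y_iq}\Delta^s_i\ \le\ g(x_i,y_i)-g^{\setminus i}(x_i,y_i)\ \le\ C\kappa\max_{q\ne y_i}\sum_s\omega^s_{y_iq}\Delta^s_i .\tag{4}$$

### 3.3 Upper Bound on the Stability

We first treat one machine. Here $(b,u)$ may be any random pair with $b\ge0$ bounded and $\|u\|\le1$. Fix a subspace $H_0$ of dimension $d$, with orthogonal projection $\Pi$, and write

$$u^\perp=u-\Pi u,\qquad \tau=P\|u^\perp\|^2 .$$

The optimality conditions give $\hat w=\sum_i\alpha_iu_i$ with $\alpha_i\in[0,1]$, where $\alpha_i=1$ if $X_{\hat w}(z_i)>0$ and $\alpha_i=0$ if $X_{\hat w}(z_i)<0$. We take the admissible vector $\alpha$ of least norm, so that permuting the sample permutes $\alpha$. Expanding the square yields, for every $w$,

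$$\hat F(w)-\hat F(\hat w)=\tfrac12\|w-\hat w\|^2+\sum_i\big[(1-\alpha_i)X_w(z_i)_++\alpha_iX_w(z_i)_-\big].\tag{5}$$

Part (a) of the next lemma is the known leave-one-out inequality [4, 5]. Part (b) shows that the points with small coefficients contribute little, however many there are.

**Lemma 1.** For every sample:

(a) $\|v_i\|\le\alpha_i\|u_i\|$, $\ 0\le\Delta_i\le\alpha_i\|u_i\|^2$, and $\Delta_i=h_{w^{\setminus i}}(z_i)-h_{\hat w}(z_i)$.

(b) $\sum_{i:\,\alpha_i\le1/2}\Delta_i\le2d+2\sum_i\|u_i^\perp\|^2$.

**Proof.** Let $I=\{j:0<\alpha_j\le1/2\}$, and let $\alpha'_j$ be coefficients of $w^{\setminus i}$. Expanding $v_i$ in the $u_j$ gives

$$\|v_i\|^2+\sum_{j\ne i}(\alpha'_j-\alpha_j)\langle v_i,u_j\rangle=\alpha_i\Delta_i .$$

Since $\langle v_i,u_j\rangle=X_{w^{\setminus i}}(z_j)-X_{\hat w}(z_j)$, every summand is nonnegative by the optimality conditions. If $j\in I$, then $X_{\hat w}(z_j)=0$, and the summand equals $(1-\alpha_j)\langle v_i,u_j\rangle_++\alpha_j\langle v_i,u_j\rangle_-$. Hence

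$$\|v_i\|^2+\sum_{j\in I\setminus\{i\}}\alpha_j|\langle v_i,u_j\rangle|\le\alpha_i\Delta_i .\tag{6}$$

This and the Cauchy–Schwarz inequality give the inequalities in (a). The identity in (a) holds because either $\alpha_i=0$ and $v_i=0$, or $X_{w^{\setminus i}}(z_i)\ge X_{\hat w}(z_i)\ge0$.

For (b), let $V$ and $U$ be the matrices with rows $v_i/\sqrt{\alpha_i}$ and $\sqrt{\alpha_i}\,u_i$, $i\in I$. Put $N=VU^{\top}$. The sum to be bounded is $T=\operatorname{tr}N$. By (6), the Frobenius norm of $V$ satisfies $\|V\|_F^2\le T$. By $|\langle v_i,u_j\rangle|\le\alpha_i$ and (6),

$$\sum_{j\in I}N_{ij}^2\le\sum_{j\in I}\alpha_j|\langle v_i,u_j\rangle|\le2\alpha_i\Delta_i\le\Delta_i ,$$

so $\|N\|_F^2\le T$. Let $R$ be the orthogonal projection of $\mathbb R^I$ onto $UH_0$. It has rank at most $d$, and $(\mathrm{Id}-R)U\Pi=0$. Therefore

$$T=\operatorname{tr}(NR)+\operatorname{tr}\big(VU^\top(\mathrm{Id}-R)\big)\le\sqrt{Td}+\sqrt T\Big(\sum_i\|u_i^\perp\|^2\Big)^{1/2},$$

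which implies (b). ∎

We shall use three standard facts. The $\varepsilon_i$ denote independent uniform signs.

- *Contraction* [13]. For $L$-Lipschitz functions $\phi_i$ and any function $o$,
$$\mathbb E\sup_v\Big[o(v)+\sum_i\varepsilon_i\phi_i(t_i(v))\Big]\le\mathbb E\sup_v\Big[o(v)+L\sum_i\varepsilon_it_i(v)\Big].$$
- *Gaussian Poincaré inequality* [14]. For a standard Gaussian vector $\gamma$ and Lipschitz $\phi$, we have $\operatorname{Var}\phi(\gamma)\le\mathbb E\|\nabla\phi(\gamma)\|^2$.
- *Entropy inequality* [14]. For probability measures $\pi'$ and $\pi$, we have $\int Z\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\ln\int e^Z d\pi$.

The cube root comes from the following lemma.

**Lemma 2.** Let $G$ have rows $g_1,\dots,g_m$ of norm at most 1. Let $\gamma$ be standard Gaussian in $\mathbb R^m$, and let $t>0$. There is a random vector $\zeta$ such that

$$\langle\gamma,Gv\rangle\le t\|Gv\|_1+\langle\zeta,v\rangle\ \text{ for all }v,\qquad \mathbb E\|\zeta\|^2\le\frac d{t^2}+\sum_i\|g_i^\perp\|^2 .$$

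**Proof.** Let $R$ be the orthogonal projection of $\mathbb R^m$ onto $GH_0$. Apply $\phi(x)=\operatorname{sign}(x)(|x|-t)_+$ coordinatewise, and set

$$\zeta=G^\top(\mathrm{Id}-R)\gamma+G^\top\phi(R\gamma).$$

The first claim follows from $\|R\gamma-\phi(R\gamma)\|_\infty\le t$.

The two terms of $\zeta$ are independent and centered. The first has second moment $\|(\mathrm{Id}-R)G\|_F^2\le\sum_i\|g_i^\perp\|^2$. The second has Jacobian $G^\top JR$ almost everywhere, where $J$ is diagonal with entries $\mathbf 1\{|(R\gamma)_i|>t\}$. By the Poincaré inequality in each coordinate, its second moment is at most

$$\mathbb E\|G^\top JR\|_F^2\le\mathbb E\operatorname{tr}J\le\mathbb E\|R\gamma\|^2/t^2\le d/t^2 .\qquad∎$$

The next lemma is an infimum-convolution inequality of the kind developed by Maurey [15] and Samson [16]. We include a proof of the form we need.

**Lemma 3.** Let $z$ take finitely many values. Let $(\psi_j)$ be any family of $[0,1]$-valued functions of $z$, and let the reals $o_j$ be bounded above. Then

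$$\ln\mathbb E\exp\sup_j\big[o_j+\tfrac13P\psi_j-\hat P\psi_j\big]\le\mathbb E\sup_j\big[o_j+P\psi_j-\hat P\psi_j\big].$$

**Proof.** First let $m=1$. Put

$$Y(z)=\sup_j[o_j+\mathbb E\psi_j-\psi_j(z)],\qquad e_j(z)=Y(z)-o_j-\mathbb E\psi_j+\psi_j(z)\ge0 .$$

Then $\mathbb Ee_j=\mathbb EY-o_j$. For an independent copy $z'$, the difference $D=Y(z)-Y(z')$ is symmetric, lies in $[-1,1]$, and is at least $\psi_j(z')-\psi_j(z)-e_j(z')$. Thus

$$\min\{D,D/3\}\ge\tfrac13\psi_j(z')-\psi_j(z)-e_j(z').$$

Averaging over $z'$ and taking the supremum over $j$ gives

$$\sup_j\big[o_j+\tfrac13\mathbb E\psi_j-\psi_j(z)\big]\le\mathbb EY+\mathbb E_{z'}\min\{D,D/3\}.$$

The claim follows from Jensen's inequality, since $\mathbb Ee^{\min\{D,D/3\}}=\frac12\mathbb E\big(e^{|D|/3}+e^{-|D|}\big)\le1$.

For $m>1$, condition on $z_1,\dots,z_{m-1}$ and apply the case $m=1$ to $z_m$. In the resulting exponent, write $\mathbb E_z\sup_j=\sup_{j(\cdot)}\mathbb E_z$, where $j(\cdot)$ ranges over maps from values of $z$ to indices. The exponent is then the left-hand supremum for $m-1$ points and the family

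$$\bar\psi_{j(\cdot)}=\mathbb E_z\psi_{j(z)},\qquad \bar o_{j(\cdot)}=\mathbb E_z\big[o_{j(z)}+\mathbb E_{z'}\psi_{j(z)}(z')-\psi_{j(z)}(z)\big].$$

Apply the induction hypothesis, and exchange $\sup_{j(\cdot)}$ and $\mathbb E_z$ back. ∎

**Lemma 4.** With $\Gamma=(F^{*2}d)^{1/3}+d+\tau$, we have $\mathbb E\sum_i\Delta_i\le c\,\Gamma$.

The proof splits the loss into its linearization at the population minimizer and a nonnegative remainder, as Carmon et al. [17] do. The remainder is treated by a PAC-Bayesian change of measure [18], combined with the shrinking argument of Blum and Kalai [19]. We use (5) to return from the shrunken point to the machine itself. This allows a constant shrinking ratio and so avoids logarithms.

**Proof.** The case $d=0$ follows from Lemma 1(a). Let $d\ge1$, so that $\Gamma\ge\max\{1,\sqrt{F^*}\}$.

We may assume that $z=(b,u)$ takes finitely many values, and hence that the space has finite dimension. Indeed, approximate $(b,u)$ pointwise by finitely valued pairs with the same bounds. The minimizers converge by strong convexity. Thus $\mathbb E\sum_i\Delta_i$ and $\tau$ converge by dominated convergence, and the upper limit of the minimal values is at most $F^*$.

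Let $w^*$ minimize $F$. Then $w^*=P(au)$ for a function $a(z)\in[0,1]$ which equals 1 where $X_{w^*}>0$ and 0 where $X_{w^*}<0$. Define

$$B_w=h_w-aX_w=(1-a)(X_w)_++a(X_w)_-,$$

$$\hat B(w)=\tfrac12\|w-w^*\|^2+\hat PB_w,\qquad \xi=(\hat P-P)(au).$$

The function $\hat B$ is convex and nonnegative, and $B_{w^*}=0$. As in (5), for every fixed $w$,

$$\hat F(w)-\hat F(w^*)=\hat B(w)-\langle\xi,w-w^*\rangle,\qquad F(w)-F^*=\mathbb E\hat B(w).\tag{7}$$

Write $W=w^{\setminus m}$. By symmetry, $\mathbb E\sum_i\Delta_i=D_1+D_2$, where

$$D_1=m\,\mathbb E\,a(z_m)\Delta_m,\qquad D_2=m\,\mathbb E\,(1-a(z_m))\Delta_m .$$

*Step 1: the linear part.* Put $\eta=\min\{1/2,(d/F^*)^{1/3}\}$ and $\lambda_v(z)=a(z)\langle v,u\rangle$, and define

$$Y=\sup_v\big[\langle\xi,v\rangle-\eta\hat P|\lambda_v|-\tfrac14\|v\|^2\big].$$

With $\phi(x)=x-\eta|x|/2$, the bracket equals

$$(\hat P-P)\phi(\lambda_v)-\tfrac\eta2(\hat P+P)|\lambda_v|-\tfrac14\|v\|^2 .$$

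By Jensen's inequality, replacing $P$ by an independent copy of $\hat P$ can only increase the expected supremum. The penalty is then invariant under swapping paired points, so symmetrization gives

$$\mathbb EY\le2\,\mathbb E\sup_v\Big[\sum_i\varepsilon_i\phi(\lambda_v(z_i))-\tfrac\eta2\hat P|\lambda_v|-\tfrac18\|v\|^2\Big].$$

Let $G$ have rows $a(z_i)u_i$. Apply contraction with $L=2\sqrt{2/\pi}>5/4$. Next use Jensen's inequality with $\mathbb E|\gamma_i|=\sqrt{2/\pi}$, and then Lemma 2 with $t=\eta/4$. We obtain

$$\mathbb EY\le2\,\mathbb E\sup_v\big[2\langle\gamma,Gv\rangle-\tfrac\eta2\|Gv\|_1-\tfrac18\|v\|^2\big]\le16\,\mathbb E\|\zeta\|^2\le\frac{256d}{\eta^2}+16\tau .$$

Consequently $A=2Y+4\eta\hat F(w^*)+3$ satisfies $\mathbb EA\le c\Gamma$.

Now let $w\in\{\hat w,W\}$ and $v=w-w^*$. Lemma 1(a) gives $\hat F(W)\le\hat F(\hat w)+\Delta_m$, so $\hat F(w)\le\hat F(w^*)+1$. Since $\lambda_v=h_{w^*}-h_w+B_w$, we get

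$$\hat P|\lambda_v|\le2\hat F(w^*)+1+\hat PB_w .$$

By (7) and the definition of $Y$,

$$\hat B(w)-1\le\langle\xi,v\rangle\le Y+2\eta\hat F(w^*)+\tfrac12+\tfrac12\hat B(w).$$

It follows that

$$\hat B(w)\le A,\qquad \langle\xi,w-w^*\rangle\le A\qquad(w\in\{\hat w,W\}).\tag{8}$$

We draw three consequences. First, (7) and (8) give

$$F^*-\mathbb E\hat F(\hat w)\le c\Gamma .\tag{9}$$

Second, $W$ is independent of $z_m$, and $\hat w$ is symmetric in the sample. Using also $\mathbb E\xi=0$ and $\|\hat w-W\|\le1$,

$$D_1=\mathbb E\langle\xi+w^*,\hat w\rangle-\mathbb E\langle w^*,W\rangle\le\mathbb E\langle\xi,\hat w-w^*\rangle+\sqrt{2F^*}\le c\Gamma .\tag{10}$$

Third, Lemma 1(a) gives $B_W(z_m)=B_{\hat w}(z_m)+(1-a(z_m))\Delta_m$. Hence

$$\mathcal E:=\mathbb EF(W)-F^*=\tfrac12\mathbb E\|W-w^*\|^2+\mathbb E\hat PB_{\hat w}+D_2\le c\Gamma+D_2 .\tag{11}$$

*Step 2: the remainder at a random midpoint.* For $p\in H_0$, let

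$$\Lambda(p)=\min_{t\perp H_0}F(w^*+p+t)-F^* .$$

This function is convex, with $\Lambda(0)=0$ and $\Lambda(p)\ge\|p\|^2/2$. Let $\pi$ be the probability measure on $H_0$ with density proportional to $e^{-\Lambda/6}$. Draw $p'\sim\pi$ independently of $S$, and let $w'=w^*+p'+t'$ attain the minimum which defines $\Lambda(p')$.

For fixed $p$, let $\pi_p$ be the law of $(p+p')/2$. A change of variables and convexity give

$$\mathrm{KL}(\pi_p\|\pi)=d\ln2+\tfrac16\mathbb E\Big[\Lambda\Big(\frac{p+p'}2\Big)-\Lambda(p')\Big]\le d\ln2+\frac{\Lambda(p)-\mathbb E\Lambda(p')}{12}.\tag{12}$$

Taking $p=0$ and using $\mathrm{KL}\ge0$, we find

$$\mathbb E\hat B(w')=\mathbb E\hat F(w')-F^*=\mathbb E\Lambda(p')\le9d .\tag{13}$$

Put $\psi_w=\min\{1,B_w\}$, which is a 1-Lipschitz function of $\langle w,u\rangle$ for each $z$. Define

$$Z(p)=\sup_{t\perp H_0}\big[\tfrac13P\psi_{w^*+p+t}-\hat P\psi_{w^*+p+t}-\tfrac12\|t\|^2\big].$$

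For each fixed $p$, Lemma 3, symmetrization and contraction give

$$\ln\mathbb Ee^{Z(p)}\le2\,\mathbb E\sup_{t\perp H_0}\Big[\sum_i\varepsilon_i\langle t,u_i^\perp\rangle-\tfrac14\|t\|^2\Big]=2\tau .$$

Let $\tilde w=(W+w')/2$ and $\tilde p=\Pi(\tilde w-w^*)$. Given $S$, the law of $\tilde p$ is $\pi_p$ with $p=\Pi(W-w^*)$, and $\Lambda(p)\le F(W)-F^*$. The entropy inequality, (12) and Jensen's inequality therefore yield

$$\mathbb EZ(\tilde p)\le d+\mathcal E/12+2\tau .$$

Moreover,

$$\tfrac13P\psi_{\tilde w}\le Z(\tilde p)+\hat B(\tilde w)\le Z(\tilde p)+\tfrac12\hat B(W)+\tfrac12\hat B(w').$$

By (8) and (13), we conclude that

$$\mathbb EP\psi_{\tilde w}\le\mathcal E/4+c\Gamma .\tag{14}$$

*Step 3: from the midpoint back to $W$.* Since $X_W=2X_{\tilde w}-X_{w'}$, we have $h_W\le2h_{\tilde w}+(X_{w'})_-$. Also $\Delta_m\le\min\{1,h_W(z_m)\}$ and $(1-a)h_{\tilde w}\le B_{\tilde w}$. Separating the cases $\alpha_m\le1/2$ and $\alpha_m>1/2$ gives

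$$(1-a(z_m))\Delta_m\le\Delta_m\mathbf 1\{\alpha_m\le\tfrac12\}+2\psi_{\tilde w}(z_m)+2\alpha_mX_{w'}(z_m)_- .$$

Multiply by $m$ and take expectations.

- The first term gives at most $2d+2\tau$, by symmetry and Lemma 1(b).
- The second gives $2\,\mathbb EP\psi_{\tilde w}$, because $\tilde w$ is independent of $z_m$.
- The third gives $2\,\mathbb E\sum_i\alpha_iX_{w'}(z_i)_-$, because $w'$ is independent of $S$. By (5), (9) and (13), this is at most $2\,\mathbb E[\hat F(w')-\hat F(\hat w)]\le c\Gamma$.

Thus (14) and (11) give $D_2\le\mathcal E/2+c\Gamma\le D_2/2+c'\Gamma$. Since $D_2$ is finite, $D_2\le2c'\Gamma$. Together with (10), this proves the lemma. ∎

**Theorem 1.** For every binary or ternary coding matrix, every distribution, all $C>0$ and $m\ge1$, and every integer $d\ge0$,

$$\delta\le c\,\Big[\Big(\frac{\rho^2\,l\,C\kappa d}{m}\Big)^{1/3}+\frac{l\,C\kappa d}{m}+r\,C\sum_{j>d}\mu_j\Big].\tag{15}$$

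In particular,

$$\delta\le c\,r\,\Psi(mr/l)\le c\,l\,\Psi(m).\tag{16}$$

**Proof.** By (4) and $\Delta_i^s\ge0$,

$$\delta\le\frac{2C\kappa}{m}\sum_s\mathbb E\sum_i\Delta_i^s .$$

Let $H_0$ be spanned by $d$ leading eigenvectors, or take $H_0=\mathcal H$ if $\dim\mathcal H<d$. Apply Lemma 4 to each column, with $F_s^*=m\rho_s/(C\kappa)$. The tail terms satisfy

$$\sum_s\tau_s=\frac m\kappa\,\mathbb E\sum_s|M_{ys}|\,\|\Phi(x)^\perp\|^2\le\frac{mr}\kappa\sum_{j>d}\mu_j .$$

Hölder's inequality gives $\sum_s\rho_s^{2/3}\le\rho^{2/3}l^{1/3}$, and (15) follows. Finally, (16) follows from $\rho\le r\le l$. ∎

**Remark.** For fixed $C$, Theorem 1 gives $\delta\to0$ for every distribution. By contrast, a point which is not a support vector is classified correctly after its deletion. The expectation of (1) is therefore at least $2\kappa C$ times the sum of the Bayes errors of the dichotomies, for every $m$.

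The expectation in Definition 1 is necessary for this decay. If a machine receives $m/2$ copies of one input $x$ with each label, then every deletion changes its output at $x$ by $\min\{1,CK(x,x)\}$.

Lemma 1(a) and (4) also show that (1) holds for ternary codes when ignored points are not counted as support vectors. This answers the question raised in [6].

### 3.4 Lower Bound on the Stability

In the hard distributions, many short vectors nearly balance a few long vectors of the opposite sign. The solution then lies on a wide interval where all losses are linear, and deleting a long vector has its full effect.

**Lemma 5.** Let $b>0$, $0<\theta\le1$, $n=\theta m$ and $L=nb$. Let $\nu_1\ge\nu_2\ge\dots\ge0$ satisfy $\sum_j\nu_j\le n$, and put

$$\Gamma_0=\inf_{d\ge0}\Big\{(L^2d)^{1/3}+\sum_{j>d}\nu_j\Big\}.$$

There is a law $Q$ on the unit ball of $\ell_2$, with $n\,\mathbb E_Q\,u\otimes u\preceq\operatorname{diag}(\nu_j)$, which has the following property. If each example is $(b,u)$ with $u\sim Q$ with probability $\theta$, and is $(0,0)$ otherwise, then

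$$\mathbb E\sum_i\Delta_i\ge c\min\{L,\Gamma_0\}.$$

**Proof.** We first find numbers $0\le\beta_j\le\nu_j$ such that

$$\sum_j\beta_j^{3/2}\le L,\qquad \min\{L,\Gamma_0/2\}\le\sum_j\beta_j\le L .\tag{17}$$

If $\sum_j\nu_j^{3/2}\le L$, start with $\beta_j=\nu_j$, whose sum is at least $\Gamma_0$. Otherwise start with $\beta_j=\min\{\nu_j,t\}$, where $t$ is chosen so that $\sum_j\beta_j^{3/2}=L$. Put $\Sigma=\sum_j\beta_j$ and $d=\#\{j:\nu_j>t\}$. Then $L^2d\le td\,\Sigma^2\le\Sigma^3$ and $\sum_{j>d}\nu_j\le\Sigma$, so $\Gamma_0\le2\Sigma$. In either case, if the sum exceeds $L$, scale it down to $L$. This gives (17).

We place the atoms of $Q$ on the coordinate axes, so the optimization separates over coordinates. The *mass* of an atom is $n$ times its $Q$-probability, that is, its expected count in the sample. Fix $j$ with $\beta_j>0$, and write $\beta=\beta_j/171$ and $b_1=\min\{1,b\}$.

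*Case 1: $\beta\le b_1$.* Use the atom $\sqrt{b_1}\,e_j$ with mass $\beta/(2b_1)\le1/2$.

*Case 2: $\beta>b_1$.* Put

$$\sigma=\min\{1,\beta\},\qquad N=\max\{1,\beta\},\qquad \epsilon=\tfrac18\min\big\{1,\ b/(\sigma\sqrt N)\big\}.$$

Use the long atom $-\sqrt\sigma\,e_j$ with mass $N$, and the short atom $\epsilon\sqrt\sigma\,e_j$ with mass $N'=(N+6\sqrt N)/\epsilon$. Here $N\le\beta+\beta/b$, $\ \sigma N^{3/2}\le\beta+\beta^{3/2}$ and $N+\epsilon^2N'\le2N$.

In both cases, the $j$th diagonal entry of $n\,\mathbb E_Q\,u\otimes u$ is at most $2\beta\le\nu_j$. The mass used is at most $57[\beta+(\beta+\beta^{3/2})/b]$. By (17), the total mass over all $j$ is at most $(n+2L/b)/3=n$. We put the remaining mass at $u=0$, which defines $Q$.

In Case 1, suppose that $z_m$ is the atom. With probability at least $1/2$ it occurs nowhere else in the sample, and then $\Delta_m=b_1$. The axis contributes at least $\beta/4$ to $m\,\mathbb E\Delta_m$.

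In Case 2 we have $m\ge N+N'\ge2$. Suppose that $z_m$ is the long atom. Among the first $m-1$ examples, let $U$ be $\epsilon$ times the number of short atoms minus the number of long atoms. Its mean lies in $[3\sqrt N,6\sqrt N]$, and its variance is at most $2N$. By Chebyshev's inequality, $1\le U\le8\sqrt N$ with probability at least $1/2$.

On this event, the coordinate values $\sqrt\sigma\,U$ and $\sqrt\sigma\,(U-1)$ both make $X_w\ge0$ at both atoms, because $\epsilon\sigma U\le b$. They satisfy the optimality conditions without and with $z_m$ respectively, with all coefficients equal to 1. Hence $\Delta_m=\sigma$, and the axis contributes at least $N\sigma/2=\beta/2$.

Summing over $j$ and using (17) proves the lemma. ∎

**Theorem 2.** Fix $C$, $\kappa$, $m$ and a sequence $\mu_1\ge\mu_2\ge\dots\ge0$ with sum at most $\kappa$. Let $\delta^*$ be the supremum of $\delta$ over all kernels bounded by $\kappa$ and all distributions whose $j$th eigenvalue is at most $\mu_j$ for every $j$.

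(a) For every coding matrix,
$$c'\,\omega(M)\min\{1,\Psi(m)\}\le\delta^*\le c\,l\,\Psi(m).$$

(b) For one-versus-one,
$$c'(k-1)\min\{1,\Psi(2m/k)\}\le\delta^*\le c\,(k-1)\,\Psi(2m/k).$$

**Proof.** The upper bounds follow from (16), since $\Psi$ is monotone in the eigenvalues.

For the lower bounds, use the linear kernel on the ball of radius $\sqrt\kappa$ in $\ell_2$. Apply Lemma 5 with $b=1/(C\kappa)$ and $\nu_j=n\mu_j/\kappa$. Then $\Gamma_0/L$ is the infimum (2) without its middle term. That term is at most the first term whenever the first is at most 1. Hence $\min\{1,\Psi(n)\}\le2\min\{1,\Gamma_0/L\}$, and

$$C\kappa\,\mathbb E\Delta_m=\frac\theta L\,\mathbb E\sum_i\Delta_i\ge c\,\theta\min\{1,\Psi(n)\}.\tag{18}$$

(a) Take $\theta=1$ and $x=\sqrt\kappa\,u$ with $u\sim Q$. Let $y$ be a fixed class attaining the maximum in $\omega(M)$. All columns with $M_{ys}\ne0$ solve the same problem up to a global sign, so they have the same $\Delta_m$. Now use (4) and (18).

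(b) Take $\theta=2/k$. Choose signs $\chi_1,\dots,\chi_k$ of which $\lfloor k/2\rfloor$ are positive. Let $y$ be uniform, let $u\sim Q$ be independent of $y$, and put $x=\sqrt\kappa\,\chi_yu$. A column which compares two classes of opposite signs sees the problem of Lemma 5, up to a global sign. There are $\lfloor k^2/4\rfloor\ge l/2$ such columns.

For this code, $\omega^s_{yq}\ge|M_{ys}|$ whenever $q\ne y$. So (4) gives $\delta\ge C\kappa\sum_s\mathbb E\Delta^s_m$. The claim follows from (18) and $l\theta=k-1$. ∎

**Remark.** The two bounds have the same order when $\Psi\le1$, that is, when the change per machine is at most of the order of the unit margin. In (a), their ratio is then $O(l/\omega(M))$, which is bounded for binary codes of constant relative distance. For one-versus-all, the dependence on $C$, $m$ and the spectrum is sharp, but the dependence on $k$ is not determined. We do not claim sharpness when $\Psi>1$, and we have not optimized the constants.

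## 4 Application of Pointwise Hypothesis Stability

### 4.1 Model Selection

Theorem 2 tells how large $C$ may be. Put

$$T_m=C\sum_j\min\{\mu_j,\kappa/m\}.$$

This is the infimum (2) at $n=m$ without its first term, so $T_m\le\Psi(m)\le T_m+T_m^{1/3}$. Consider a fixed code with $\omega(M)>0$, and let $C$ vary with $m$. Then $\delta^*\to0$ **if and only if** $T_m\to0$. Table 1 gives two cases, obtained by optimizing over $d$ in (2).

**Table 1.** Worst-case stability for a fixed code and a fixed spectrum.

| Spectrum | Order of $\delta^*$ for fixed $C$ | $\delta^*\to0$ exactly when |
|---|---|---|
| finite nonzero rank | $m^{-1/3}$ | $C=o(m)$ |
| $\mu_j\asymp j^{-a}$, $a>1$ | $m^{-(a-1)/(3a-2)}$ | $C=o(m^{1-1/a})$ |

Stability also bounds the expected test error. The function $\varphi(t)=\min\{1,(1-t/r)_+\}$ is $1/r$-Lipschitz and dominates $\mathbf 1\{t\le0\}$. By (16), the ensemble trained on $m-1$ examples satisfies

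$$\Pr\{g^{\setminus m}(x_m,y_m)\le0\}\le\mathbb E\,\frac1m\sum_{i=1}^m\varphi\big(g(x_i,y_i)\big)+c\,\Psi(mr/l).\tag{19}$$

The eigenvalues need not be known. For any subspace of dimension $d$, the sum $\sum_{j>d}\mu_j$ is at most the mean squared distance from $\Phi(x)$ to that subspace. This is the mean of a $[0,\kappa]$-valued variable, and it can be estimated from unlabeled inputs without training a machine.

### 4.2 Coding Matrix Design

The natural scale of the margin $g$ is $r$, so codes should be compared through $\delta/r$. By (16), this ratio is controlled by the effective sample size $mr/l$. Theorem 2 shows that the cost of sparsity is real. For a fixed spectrum of finite rank, fixed $C$ and large $m$, the ratio $\delta^*/r$ for one-versus-one is larger by a factor of order $k^{1/3}$ than for a binary code of constant relative distance.

The leading term of (15) is also proportional to $\rho^{2/3}$. Among codes with the same $l$ and $r$, those with easier dichotomies therefore have a smaller bound. This supports the preference for discriminative columns expressed in [6].

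## 5 Conclusion

We have shown that ECOC kernel machines with any binary or ternary code have pointwise hypothesis stability $O(r\,\Psi(mr/l))$. This tends to zero for every fixed cost parameter, also on noisy data, where the support vector bound stays bounded away from zero. When $\Psi\le1$, the bound is optimal for every spectrum, both for binary codes of constant relative distance and for one-versus-one. The exact order when $\Psi>1$, and the dependence on the number of classes for one-versus-all, remain open.
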